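# One Additional Covering Constraint Controls Many

Claude

*Autonomous unpublished manuscript*

Correa and Levin gave a polynomial time approximation scheme (PTAS) for certain integral covering polytopes with one additional covering constraint. We ask what the problem with one such constraint determines about the problem with $k$ of them. For a monotone family of 0/1 vectors, we measure integrality gaps against its convex hull, up to an additive multiple of the largest cost. Suppose that the gap with one constraint is at most $1+\gamma\le 3/2$, for all data and all ways of fixing variables to zero. We prove that the gap with $k$ constraints is then $1+O(\min\{1,\gamma\log(k/\gamma)\})$, and that this order is optimal for $k\ge1/\gamma$. When $k$ is fixed and linear optimization over the family is polynomial, the proof is a deterministic black-box reduction. It extends the PTAS for easy polytopes to any fixed number of constraints, and also applies to minor-free exchange graphs and totally balanced matrices. The comparison with the relaxation is essential: for every $k$, we give an implicitly described class that has a PTAS with $k$ constraints but, unless P = NP, none with $k+1$.

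*Key words:* covering integer programs; integrality gap; approximation schemes; local search

## 1. Introduction.

Let $\mathcal F$ be a *monotone family*, that is, a nonempty family of subsets of a finite set $N$ that is closed under taking supersets. We identify sets with their incidence vectors. The 0/1 solutions of a feasible system $Ax\ge b$ with $A\ge0$ form such a family. Following Correa and Levin [4], we write (BO) for the problem of minimizing a nonnegative linear function over $\mathcal F$. Our subject is the problem

$$
\begin{aligned}
(\mathrm{IP}_k)\qquad \min\quad & c(S)\\
\text{s.t.}\quad & S\in\mathcal F,\quad S\subseteq U,\\
& w^i(S)\ge W_i\qquad i=1,\dots,k.
\end{aligned}
$$

All data are nonnegative rationals, and $U\subseteq N$ is the set of variables not fixed to zero. We consider only feasible instances. Let $\mathcal P=\operatorname{conv}\mathcal F$, let LP be the optimal value when $\mathcal F$ is replaced by $\mathcal P$, and let $c_{\max}=\max_{j\in U}c_j$.

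For $k=1$, some fractional optimum lies on an edge of $\mathcal P$. Correa and Levin attach a bipartite graph to each edge, and call the polytope *easy* if all these graphs are stars, paths or cycles. For easy polytopes they obtain a PTAS for $(\mathrm{IP}_1)$. With $k$ constraints, the optimum may lie inside a face of dimension $k$, and their hypothesis says nothing directly about such faces. This suggests a general question.

*If one additional covering constraint can always be rounded at little cost, can several?*

The question asks whether two-dimensional projections of $\mathcal F$ control those of higher dimension. For general sets they do not: every planar projection of a sphere in $\mathbb R^3$ is convex, but the sphere is not. For monotone 0/1 families the answer turns out to be yes.

**Related work.** Ravi and Goemans [17] combined guessing with rounding along an edge to handle spanning trees with one budget. Berger et al. [1] treated matchings and matroid intersection with one budget. Doron-Arad et al. [8] give recent results for matroids with one linear constraint.

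Passing to several constraints has required new arguments for each problem. Grandoni and Zenklusen [10] used the faces of matroid polytopes, and a topological argument for matchings with two budgets. Chekuri et al. [3] handled any fixed number of budgets for matchings and matroid intersection by breaking exchanges into small random steps. We also use small steps, but derive them from the one-constraint guarantee alone. We know of no earlier general reduction of this kind.

In convex geometry, an approximately convex set in dimension $k$ can be at distance of order $\log k$ from its convex hull, and no farther; see Dilworth et al. [6]. That theory assumes that segments can be approximated in all $k$ coordinates at once. Our hypothesis controls only two linear functions at a time.

**Our results.** Call $\mathcal F$ *$(\gamma,K)$-roundable for $k$ constraints* if every instance of $(\mathrm{IP}_k)$ over $\mathcal F$ has a solution of cost at most

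$$(1+\gamma)\,\mathrm{LP}+Kc_{\max}.$$

A *$(\gamma,K)$-rounding algorithm* finds such a solution in polynomial time. The additive term is needed already for knapsack, and guessing makes it negligible.

(i) For $0<\gamma\le1/2$, a family that is $(\gamma,K)$-roundable for one constraint is $(O(\gamma\log(k/\gamma)),K')$-roundable for $k$ constraints, where $K'$ depends only on $k,\gamma,K$. If (BO) is polynomial and these parameters are fixed, the same implication holds for rounding algorithms (Theorem 3.1).

(ii) For every fixed $k$, problem $(\mathrm{IP}_k)$ has a PTAS for easy polytopes and for totally balanced matrices. More generally, it suffices that (BO) is polynomial and that the edges of $\mathcal P$ have efficiently computable exchange graphs excluding a fixed minor (Theorem 3.2).

(iii) A loss of order $\min\{1,\gamma\log k\}$ in (i) is unavoidable (Theorem 4.1).

(iv) An arbitrary PTAS cannot replace the rounding algorithm in (i). For every $k$ there is an implicitly described class in which (BO) is polynomial and $(\mathrm{IP}_k)$ has a PTAS, while $(\mathrm{IP}_{k+1})$ is NP-hard to approximate within some constant greater than one (Theorem 4.2).

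## 2. The framework.

We first convert the covering constraints into upper bounds on cost. We then show how one constraint can be used to shorten an improving move. The first lemma is the usual rounding of a basic solution, as in Frieze and Clarke [9].

**Lemma 2.1.** *Let $z\in[0,1]^U$ and $g^1,\dots,g^k\ge0$. There is a set $S$ with $\{j:z_j=1\}\subseteq S\subseteq\operatorname{supp}z$, such that $g^i(S)\ge g^i\cdot z$ for all $i$ and $c(S)\le c\cdot z+kc_{\max}$.*

*Proof.* Fix the integral coordinates of $z$, and minimize the cost over the cube subject to the $k$ inequalities. An optimal vertex has at most $k$ fractional coordinates. Round them up. □

A *range* is a set of the form

$$H(\lambda)=\Big\{j\in U:\ \sum_i\lambda_iw^i_j<c_j\Big\},\qquad\lambda\in\mathbb R^k_+.$$

For $k=1$, ranges are suffixes of the order by $c_j/w_j$ used in [4]. For fixed $k$, all ranges can be listed in polynomial time from an arrangement of $|U|$ hyperplanes. We write $c_H$ for the vector equal to $c$ on $H$ and to zero elsewhere.

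**Lemma 2.2.** *Let $a,x\in[0,1]^U$, and suppose that $c_H\cdot(a-x)\le\Delta$ for every range $H$. Then there is a vector $z$ with $a\le z\le\mathbf 1$, $w^i\cdot z\ge w^i\cdot x$ for all $i$, and $c\cdot z\le c\cdot x+\Delta$.*

*Proof.* Minimize $c\cdot z$ subject to the other conditions, which $z=\mathbf 1$ satisfies. Put $r(\lambda)=c-\sum_i\lambda_iw^i$. By duality the minimum is

$$
c\cdot x+\max_{\lambda\ge0}\ \min_{a\le z\le\mathbf 1}r(\lambda)\cdot(z-x)\ \le\ c\cdot x+\sup_{\lambda\ge0}\ r(\lambda)^+\cdot(a-x).
$$

For the inequality, choose $z_j=a_j$ where $r(\lambda)_j>0$, and $z_j=1$ elsewhere. Finally, $r(\lambda)^+=\int_0^1c_{H(\lambda/t)}\,dt$, so the supremum is at most $\Delta$. □

**Corollary 2.1.** *Let $x$ be a fractional optimum, and let $X\in\mathcal F$ be a subset of $U$ with $c_H\cdot(X-x)\le\Delta$ for all ranges. Then $X$ can be extended in polynomial time to a solution of cost at most $\mathrm{LP}+\Delta+kc_{\max}$. In particular, every monotone family is $(1,k)$-roundable for $k$ constraints.*

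*Proof.* Apply Lemma 2.2 with $a=X$, and then Lemma 2.1. For the last assertion, take the cheapest set $X$ in a convex decomposition of $x$, with $\Delta=c(X)\le\mathrm{LP}$. □

We will use the following operation twice. Suppose that $0\le f\le c$ and $f(X)-f(Y)\ge g\ge0$. Add elements of $X\setminus Y$ to $Y$, one at a time, as long as the difference exceeds $g+c_{\max}$. At the end,

$$g\le f(X)-f(Y)\le g+c_{\max}.$$

We call this *trimming the gain to $g$*. It keeps $Y$ in $\mathcal F$ and does not change $Y\setminus X$.

The next lemma is the key step. It uses the fact that the cost added to a given set $X$ is a linear function on the cube. Penalizing distance from the current solution is familiar from primal augmentation methods (Schulz and Weismantel [18]). Here a penalty keeps the move short, while the covering constraint keeps it from being too short.

**Lemma 2.3.** *Let $\mathcal F$ be $(\gamma,K)$-roundable for one constraint, with $\gamma\le1/21$. Let $0\le f\le c$ and $\rho\in[0,1]$. Let $X,Y\in\mathcal F$ be subsets of $U$ such that $a=c(Y\setminus X)$ satisfies*

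$$f(X)-f(Y)\ge\rho a\qquad\text{and}\qquad(K+1)c_{\max}\le\gamma a.$$

*Then rounding a single instance of $(\mathrm{IP}_1)$ gives a set $Z\in\mathcal F$, $Z\subseteq X\cup Y$, such that $b=c(Z\setminus X)$ satisfies*

$$a/2\le b\le3a/4\qquad\text{and}\qquad f(X)-f(Z)\ge(\rho-42\gamma)\,b.$$

*Proof.* Write $M=c_{\max}$. Trim the gain to $\rho a$, so that

$$f(X\setminus Y)\le\rho a+M+f(Y\setminus X)\le2a+M.\tag{1}$$

Consider the instance with allowed set $X\cup Y$, covering constraint $c(Z\setminus X)\ge a/2$, and costs

$$
c'_j=\begin{cases}0&j\in X\cap Y,\\ f_j&j\in X\setminus Y,\\ f_j+12c_j&j\in Y\setminus X.\end{cases}
$$

The midpoint $(X+Y)/2$ is fractionally feasible, and its cost is at most $(15a+M)/2\le8a$. Also $c'_{\max}\le13M$. Rounding therefore gives a set $Z$ with $b\ge a/2$ and

$$c'(Z)\le c'\cdot(X+Y)/2+E,\qquad E=8\gamma a+13KM.$$

By hypothesis, $E+M\le21\gamma a\le a$. We may assume that $Z\supseteq X\cap Y$. Expanding $c'$ gives

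$$f(X)-f(Z)\ge\rho a/2+12(b-a/2)-E.\tag{2}$$

The left side is at most $f(X\setminus Y)$. By (1), it follows that $12(b-a/2)\le2a+M+E\le3a$, and so $b\le3a/4$. Since $b\ge a/2$ and $\rho\le1$, the right side of (2) is at least $\rho b-E\ge(\rho-42\gamma)b$. □

## 3. A reduction from $k$ constraints to one.

Assume that $\mathcal F$ is $(\gamma,K)$-roundable for one constraint, with $0<\gamma\le1/2$. After increasing $\gamma$ slightly, we may take it to be rational. We look for a set $X$ as in Corollary 2.1 by local search on an exponential potential, of the kind used by Plotkin et al. [16]. Lemma 2.3 supplies moves short enough for the potential to be nearly linear along them.

The parameters are

$$
L=\Big\lceil\ln\Big(e(k+2)\big(2e(k+1)/\gamma^2\big)^{k+1}\Big)\Big\rceil,\qquad\delta=\frac{\gamma^4}{18L},
$$

$$
h=\Big\lceil\log_{4/3}\frac1{\gamma\delta}\Big\rceil,\qquad\rho=(42h+2)\gamma,\qquad\eta=\frac{\gamma^2}{12(k+1)}.
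$$

Thus $L=O(k\ln(k/\gamma))$, $\rho=O(\gamma\ln(k/\gamma))$, and $\rho\ge44\gamma$.

### 3.1. The algorithm.

(1) Find an optimal vertex $x$ of the relaxation. It lies in a face of $\mathcal P$ of dimension at most $k$. Write it as a convex combination $\sum_i\mu_iS_i$ of at most $k+1$ members of $\mathcal F$ contained in $U$.

(2) If $\rho>1$ or $(K+1)c_{\max}\ge\gamma\delta\,\mathrm{LP}$, return the solution of cost at most $2\,\mathrm{LP}+kc_{\max}$ from Corollary 2.1. Otherwise scale $c$ so that $\mathrm{LP}=1$. From now on, $\gamma\le1/44$ and $(K+1)c_{\max}\le\gamma\delta$.

(3) Let $I=\{i:c(S_i)\le1/\gamma\}$, and put

$$y=\frac{\sum_{i\in I}\mu_iS_i}{\sum_{i\in I}\mu_i},\qquad V=\bigcup_{i\in I}S_i.$$

The discarded sets cost more than the average and have total coefficient at most $\gamma$. Hence

$$c\cdot y\le1,\qquad y\le x/(1-\gamma),\qquad c(V)\le(k+1)/\gamma.\tag{3}$$

(4) Choose greedily a maximal collection $\mathcal R$ of ranges such that $c((H\triangle H')\cap V)>\gamma$ for distinct $H,H'\in\mathcal R$. With $\tau=L/\gamma$, define

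$$
\Phi(z)=\frac1\tau\ln\sum_{H\in\mathcal R}e^{\tau\,c_H\cdot(z-y)},\qquad\Psi(z)=(1-\gamma)\Phi(z)+\gamma\,c\cdot(z-y).
$$

Let $X$ be the cheapest of the sets $S_i$.

(5) The gradient of $\Psi$ at $X$ has the form $(1-\gamma)\sum_H\pi_Hc_H+\gamma c$, where $\pi$ is a probability vector. Replace $\pi$ by a rational probability vector within $\ell_1$-distance $\eta$, and call the resulting vector $f$. Coordinatewise,

$$\gamma c\le f\le c,\qquad|f-\nabla\Psi(X)|\le\eta c.\tag{4}$$

If no $i\in I$ satisfies $f(X)-f(S_i)\ge\rho(1+c(S_i))$, go to step (7). Otherwise let $Y=S_i$ for such an $i$.

(6) While $c(Y\setminus X)>\delta$, replace $Y$ by the set given by Lemma 2.3. Use the rate $\rho$ in the first application, and lower it by $42\gamma$ after each. Then trim the gain to $\gamma\delta$, replace $X$ by $Y$, and return to step (5).

(7) Extend $X$ to a solution by Corollary 2.1.

All sets visited in steps (5) and (6) are contained in $V$.

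### 3.2. Analysis of the running time.

**Lemma 3.1.** *For every $z$,*

$$\max_{H\in\mathcal R}c_H\cdot(z-y)\le\Phi(z)\le\max_{H\in\mathcal R}c_H\cdot(z-y)+\gamma.$$

*Proof.* We use Haussler's packing bound [13]. If a set system has VC-dimension at most $d$, and all its pairwise symmetric differences have probability greater than $\theta$ under some probability measure, then it has at most $e(d+1)(2e/\theta)^d$ members.

Ranges are cut out of the points $(c_j,w^1_j,\dots,w^k_j)$ by homogeneous halfspaces, so their VC-dimension is at most $k+1$. Use the measure proportional to $c$ on $V$; if $c(V)=0$, then $|\mathcal R|=1$. By (3) we may take $\theta=\gamma^2/(k+1)$. This gives $\ln|\mathcal R|\le L=\gamma\tau$, which implies the lemma. □

**Lemma 3.2.** *Step (6) is well defined, rounds at most $h$ instances of $(\mathrm{IP}_1)$, and decreases $\Psi(X)$ by at least $\gamma\delta/2$.*

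*Proof.* Initially $c(Y\setminus X)\le1/\gamma$ and $f(X)-f(Y)\ge\rho\,c(Y\setminus X)$. Through the first $h$ applications of Lemma 2.3 the rate stays in $[2\gamma,1]$. The condition on $c_{\max}$ holds whenever $c(Y\setminus X)>\delta$. Since $(3/4)^h/\gamma\le\delta$, at most $h$ applications occur.

If at least one occurs, the last leaves $c(Y\setminus X)>\delta/2$ and a rate of at least $2\gamma$. The gain $f(X)-f(Y)$ is then at least $\gamma\delta$. If none occurs, the gain is at least $\rho\ge\gamma\delta$. So trimming is possible, and afterwards

$$f(X\setminus Y)\le\gamma\delta+c_{\max}+\delta\le2\delta.$$

Because $f\ge\gamma c$, we obtain $D:=c(X\triangle Y)\le3\delta/\gamma$.

The second derivative of $\Phi$ in the direction $Y-X$ is $\tau$ times a variance of the numbers $c_H\cdot(Y-X)$. It is therefore at most $\tau D^2$ everywhere. By Taylor's theorem and (4),

$$
\Psi(Y)-\Psi(X)\le-\gamma\delta+\eta D+\frac{\tau D^2}2\le-\gamma\delta+\frac{\gamma\delta}4+\frac{9L\delta^2}{2\gamma^3}=-\frac{\gamma\delta}2.\qquad\square
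$$

By Lemma 3.1 and (3), the potential starts at no more than $2$ and never falls below $-1$. The algorithm thus rounds at most $6h/(\gamma\delta)$ instances of $(\mathrm{IP}_1)$. This number is polynomial in $k$ and $1/\gamma$, and independent of $|N|$.

Suppose that (BO) is polynomial. Then any linear function can be minimized over $\mathcal P$, since elements of negative cost may always be included. Step (1) is polynomial by the equivalence of optimization and separation and the algorithmic Carathéodory theorem (Grötschel et al. [11]). For fixed $k$ and $\gamma$, all the other work apart from the rounding calls is polynomial too.

### 3.3. Analysis of correctness.

**Lemma 3.3.** *When step (7) is reached, $c_H\cdot(X-x)\le3\rho$ for every range $H$.*

*Proof.* Average the stopping condition over $i\in I$. This gives $f\cdot(X-y)\le\rho(1+c\cdot y)\le2\rho$. By convexity, (3) and (4),

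$$
\Psi(X)\le\Psi(y)+\nabla\Psi(X)\cdot(X-y)\le\gamma+2\rho+\eta\,c(V)\le2\rho+2\gamma.
$$

Since $c\cdot(X-y)\ge-1$, we get $\Phi(X)\le(2\rho+3\gamma)/(1-\gamma)$.

Let $H$ be any range. By maximality, some $H'\in\mathcal R$ has $c((H\triangle H')\cap V)\le\gamma$. Both $X$ and $y$ are supported on $V$, so $c_H\cdot(X-y)\le\Phi(X)+\gamma$. By (3), $c_H\cdot(y-x)\le2\gamma$. Using $44\gamma\le\rho\le1$, we conclude that

$$c_H\cdot(X-x)\le\frac{2\rho+3\gamma}{1-\gamma}+3\gamma\le3\rho.\qquad\square$$

Whether the algorithm stops in step (2) or in step (7), its solution costs at most

$$(1+3\rho)\,\mathrm{LP}+\Big(k+\frac{K+1}{\gamma\delta}\Big)c_{\max}.$$

We have proved the main theorem.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $0<\gamma\le1/2$, $K\ge0$ and $k\ge1$. A monotone family that is $(\gamma,K)$-roundable for one constraint is $(\gamma',K')$-roundable for $k$ constraints, where*

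$$\gamma'=C\gamma\ln(k/\gamma),\qquad K'=C(K+1)\,k\,\gamma^{-5}\ln(k/\gamma).$$

*For fixed $k,\gamma,K$, polynomial algorithms for (BO) and for $(\gamma,K)$-rounding with one constraint give a $(\gamma',K')$-rounding algorithm for $k$ constraints, by a deterministic reduction.*

**Corollary 3.1.** *Consider a class of monotone families for which (BO) is polynomial. Suppose that for every $\gamma>0$ it has a $(\gamma,K(\gamma))$-rounding algorithm for one constraint. Then $(\mathrm{IP}_k)$ has a PTAS for every fixed $k$.*

*Proof.* Given $\varepsilon>0$, choose $\gamma$ so that $\gamma'\le\varepsilon$, and let $q=\lceil K'/\varepsilon\rceil$. Solutions with at most $q$ elements can be enumerated. Otherwise guess the set $Q$ of the $q$ most expensive elements of an optimal solution. Remove from $U$ all other elements that cost more than $\min_{j\in Q}c_j$, and make the elements of $Q$ free.

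The new instance has $\mathrm{LP}\le\mathrm{OPT}-c(Q)$ and $c_{\max}\le\mathrm{OPT}/q$. Round it and add $Q$. The original cost of the result is at most $(1+2\varepsilon)\mathrm{OPT}$. □

### 3.4. Extending the PTAS for easy polytopes.

Let $X,Y$ be adjacent vertices of $\mathcal P$. An *exchange graph* for them is a bipartite graph with sides $X\setminus Y$ and $Y\setminus X$, such that adding any of its vertex covers to $X\cap Y$ gives a member of $\mathcal F$.

The graph $G^{(e)}$ of Correa and Levin is an exchange graph, also for a general right-hand side [4, §3.4]. Indeed, each row of $A$ contains as many disjoint edges of $G^{(e)}$ as its deficit under $X\cap Y$. We regard the order of the variables that defines $G^{(e)}$ as given, and keep it when the costs change.

**Lemma 3.4.** *Suppose that (BO) is polynomial, and that for every edge of $\mathcal P$ an exchange graph with no $K_r$ minor can be computed in polynomial time, where $r$ is fixed. Then for every $\theta\in(0,1/2)$ there is a $(2\theta,K)$-rounding algorithm for one constraint, with $K$ depending only on $r$ and $\theta$.*

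*Proof.* An optimal vertex of the relaxation is either integral or of the form $x=(1-\mu)X+\mu Y$, with $X,Y$ adjacent and $\mu\le1/2$. If $\mu\le\theta$, then $c_H\cdot(X-x)\le\mu\,c(X)\le2\theta\,\mathrm{LP}$ for every range, and Corollary 2.1 applies.

Otherwise $c(X\triangle Y)\le\mathrm{LP}/\theta$. Let $G$ be the exchange graph and let $q=\lceil\theta^{-2}\rceil$. By Demaine et al. [5], the vertices of $G$ can be partitioned in polynomial time into $q$ classes, so that deleting any one class leaves treewidth $O_r(q)$. Delete the cheapest class, and compute a rooted tree decomposition of the rest of that width (Bodlaender [2]).

Repeatedly choose a deepest bag whose subtree holds remaining cost greater than $c(X\triangle Y)/q$. Delete the bag and set the subtree aside. This happens at most $q$ times. The set $D$ of all deleted vertices has $c(D)\le\theta\,\mathrm{LP}+O_r(q^2)c_{\max}$, and each component of $G-D$ costs at most $\theta\,\mathrm{LP}$.

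Give each component $J$ a variable $t_J\in[0,1]$. Let $z(t)$ equal $1$ on $(X\cap Y)\cup D$, equal $t_J$ on $J\cap Y$, and equal $1-t_J$ on $J\cap X$. Setting all $t_J=\mu$ satisfies the additional constraint at cost at most $\mathrm{LP}+c(D)$. An optimal basic choice of $t$ has at most one fractional coordinate. The support of this $z(t)$ contains $X\cap Y$ and a vertex cover of $G$. It is therefore a solution, and it costs at most $\mathrm{LP}+c(D)+\theta\,\mathrm{LP}$. □

For totally balanced matrices we use two results of Hoffman et al. [14]. First, (BO) is polynomial for $Ax\ge\mathbf 1$. Second, the rows and columns can be ordered in polynomial time so as to avoid the submatrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. Mestre [15] uses a forest similar to the following one for partial covering.

**Lemma 3.5.** *If $A$ is totally balanced and $\mathcal F$ is given by $Ax\ge\mathbf 1$, then every edge of $\mathcal P$ has an exchange graph that is a forest, computable in polynomial time.*

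*Proof.* Order $A$ as above. Keep the columns in $X\triangle Y$ and the rows missed by $X\cap Y$. Each such row meets both sides.

Take the first remaining column $j$. If some remaining row contains $j$, the first such row also contains a column $j'$ from the opposite side. By the excluded submatrix, $j'$ lies in every remaining row containing $j$. Add the edge $jj'$ and delete those rows. In either case, delete column $j$ and continue.

Every kept row contains an added edge, so the result is an exchange graph. Each column is joined to at most one later column, so it is a forest. □

Combining these lemmas with Corollary 3.1 gives the following.

**Theorem 3.2.** *Fix $k$ and $r$. Suppose that (BO) is polynomial and that the edges of $\mathcal P$ have $K_r$-minor-free exchange graphs computable in polynomial time. Then $(\mathrm{IP}_k)$ has a PTAS. This includes the easy problems of [4], with any right-hand side, and the systems $Ax\ge\mathbf 1$ with $A$ totally balanced.*

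## 4. Limits of the reduction.

The families in this section are described implicitly. Their covering matrices may have exponentially many rows.

### 4.1. The logarithm is necessary.

The following example is a 0/1 counterpart of the entropy examples of Dilworth et al. [6].

**Theorem 4.1.** *Let $0<\gamma\le1/2$ and $k\ge2$. There are monotone families that are $(\gamma,2)$-roundable for one constraint, and instances of $(\mathrm{IP}_k)$ over them with $c_{\max}/\mathrm{LP}$ arbitrarily small, for which*

$$\mathrm{OPT}\ge\Big(1+\big(1-\tfrac1k\big)\big(1-k^{-\gamma/2}\big)\Big)\mathrm{LP}.$$

*Proof.* Let $p=1+\gamma/2$. Let $N$ consist of disjoint blocks $B_1,\dots,B_k$ of size $n$, a multiple of $k$. Define

$$\Gamma(z)=\sum_i\big(z(B_i)/n\big)^p,\qquad\mathcal F=\{S:\Gamma(S)\ge1\}.$$

Consider an instance with one constraint. It has a fractional optimum $x=\mu X+(1-\mu)Y$, with $\mu\le1/2$ and $X,Y\in\mathcal F$ contained in $U$. Put $\nu=(1-\mu^p)^{1/p}\ge1-\mu$. Let $z$ equal $1$ on $X\cap Y$, $\mu$ on $X\setminus Y$, $\nu$ on $Y\setminus X$, and $0$ elsewhere. Then $z\ge x$.

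Minkowski's inequality on a two-point space with probabilities $\mu^p,\nu^p$ gives

$$\big(\mu^p|X\cap B_i|^p+\nu^p|Y\cap B_i|^p\big)^{1/p}\le z(B_i).$$

Hence $\Gamma(z)\ge\mu^p\Gamma(X)+\nu^p\Gamma(Y)\ge1$. Also $\mu+\nu\le2^{1-1/p}\le1+\gamma/2$ and $c(Y)\le2\,\mathrm{LP}$, so

$$c\cdot z=\mathrm{LP}+(\mu+\nu-1)\,c(Y\setminus X)\le(1+\gamma)\,\mathrm{LP}.$$

Apply Lemma 2.1 to $z$ with the two vectors $w^1$ and $\nabla\Gamma(z)$. By convexity, the resulting set $S$ has $\Gamma(S)\ge\Gamma(z)\ge1$. This proves roundability.

Now take $U=N$, unit costs, and the $k$ constraints $|S\cap B_i|\ge n/k$. The average of the blocks is fractionally optimal, so $\mathrm{LP}=n$. Let $S$ be a solution of size $(1+\xi)n$. We may assume $\xi+1/k\le1$, since otherwise the claimed bound holds. By convexity, $\Gamma(S)$ is at most its value when the whole surplus lies in one block. Thus

$$1\le(\xi+1/k)^p+(k-1)k^{-p}\le\xi+\frac1k+\Big(1-\frac1k\Big)k^{1-p}.$$

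Rearranging gives the bound, and $c_{\max}/\mathrm{LP}=1/n$. □

By Corollary 2.1 and Theorems 3.1 and 4.1, the worst loss for $k\ge1/\gamma$ is $\Theta(\min\{1,\gamma\log k\})$.

### 4.2. An arbitrary PTAS does not suffice.

For spanning trees, one and two budgets differ because feasibility becomes NP-hard [10]. That cannot happen here, since $U$ solves every feasible instance. Nevertheless, approximability can change at any prescribed number of constraints. We hide a solution inside a list-decodable code, a device used by Dobzinski and Vondrák [7] for submodular optimization.

**Theorem 4.2.** *For every $k\ge1$ there is a class of monotone families, each specified by a Boolean formula, for which (BO) is polynomial, $(\mathrm{IP}_k)$ has a PTAS, and $(\mathrm{IP}_{k+1})$ is NP-hard to approximate within any constant less than $(2k+4)/(2k+3)$.*

*Proof.* We use the following standard codes (Guruswami and Sudan [12]). There is a polynomial time injective encoding $\mathrm{Enc}:\{0,1\}^\ell\to\{\pm1\}^t$, with $t$ polynomial in $\ell$, such that for any $\sigma\in\{\pm1\}^t$ all $u$ with $\sigma\cdot\mathrm{Enc}(u)>t/\ell$ can be listed in polynomial time.

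Let $\varphi$ be a formula in $\ell$ variables. Put $m=k+2$ and $s=\lceil t/\sqrt\ell\rceil$. The ground set has $n=2mt$ elements, in blocks $B_i=\{i\}\times[t]\times\{\pm1\}$ for $i=0,\dots,k+1$. Let

$$O_u=\{(i,a,\mathrm{Enc}(u)_a):\ 0\le i\le k+1,\ a\in[t]\}.$$

Call a set *plain* if it misses at most $s$ elements of some block. The family $\mathcal F_\varphi$ consists of the plain sets and the supersets of $O_u$ for satisfying assignments $u$.

*Hardness with $k+1$ constraints.* Give cost $1$ to the elements of $B_0$ and cost $2$ to all others. Require $|S\cap B_i|\ge t$ for $i=1,\dots,k+1$. A satisfying assignment gives a solution of cost $(2k+3)t$. Every plain solution costs at least $(2k+4)t-2s$. Since $s/t\to0$, the hardness follows.

*A PTAS with $k$ constraints.* We may assume that $U=N$, by giving other elements prohibitive costs. We may also assume that $\ell$ exceeds any required constant, since otherwise all assignments can be enumerated.

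Let $Q$ consist of the $s$ most expensive elements, let $M=\min_{j\in Q}c_j$, and let $N'=N\setminus Q$. The *test sets* are $Q$ and all sets $\{j\in H\cap N':c_j>\theta\}$, where $H$ is a range and $\theta\ge0$. There are polynomially many. Call $u$ *typical* if

$$\big||O_u\cap T|-|T|/2\big|\le n/\ell\qquad\text{for every test set }T.$$

For each $T$ we can write $|O_u\cap T|-|T|/2=\frac12\sum_i\sigma^i\cdot\mathrm{Enc}(u)$, where $\sigma^i\in\{0,\pm1\}^t$ depends only on $T$. If $u$ fails the test, then $|\sigma^i\cdot\mathrm{Enc}(u)|>4t/\ell$ for some $i$. Each $\sigma^i$ is the average of two sign vectors. List decoding these vectors and their negatives therefore finds all atypical $u$ in polynomial time.

For each block, the algorithm optimizes over the sets missing at most $s$ of its elements. For each atypical satisfying assignment $u$, it optimizes over the supersets of $O_u$. These are minimum knapsack problems with at most $k+1$ constraints, so each has a PTAS by Lemma 2.1 and guessing. It remains to show that a solution $X\supseteq O_u$, with $u$ typical, can be replaced by a plain solution of nearly the same cost.

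For large $\ell$ we have $n/\ell\le s/6$. The test on $Q$, and integration of the other tests over $\theta\in[0,M]$, give

$$
c(O_u\cap Q)\ge sM/3,\qquad c_{H\cap N'}\cdot(\tfrac12\mathbf 1-O_u)\le nM/\ell\quad\text{for every range }H.\tag{5}
$$

Apply Lemma 2.2 on $N'$, with $a=\frac12\mathbf 1$ and $x=X\cap N'$. We obtain $z\in[\frac12,1]^{N'}$ with $w^i\cdot z\ge w^i(X\cap N')$ for all $i$, and $c\cdot z\le c(X\cap N')+nM/\ell$.

For $d\in\mathbb R^m$, put $z^d_j=z_j+d_i(1-z_j)$ for $j\in B_i\cap N'$. Since $m>k+1$, some $d\ne0$ leaves the cost and all $k$ weights unchanged. Choose its sign and scale so that $\max_id_i=\|d\|_\infty=1$. Then $z^d$ lies in the cube and equals $1$ on some $B_i\cap N'$.

Round $z^d$ by Lemma 2.1 and add $X\cap Q$. The result is a plain solution. By (5) and $s\ge\sqrt\ell$, its cost is at most

$$c(X)+(n/\ell+k)M\le\big(1+9m/\sqrt\ell\big)\,c(X).$$

This proves the PTAS.

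*Exact solution of (BO).* Use the same test sets with $\lambda=0$ only. For typical $u$, (5) gives

$$c(O_u)\ge c(N')/2\ge\min_ic(B_i\cap N'),$$

and each $B_i\cap N'$ is plain. So it suffices to compare the cheapest plain set, found by sorting, with the sets $O_u$ for atypical satisfying assignments $u$. □

## 5. Open problems.

Our upper and lower bounds differ when $k$ is much smaller than $1/\gamma$. We do not know whether $\ln(k/\gamma)$ in Theorem 3.1 can be replaced by $\ln(k+1)$, even for $k=2$.

The constructions of §4 use implicit families. It would be interesting to know whether the logarithmic loss, or the hierarchy of Theorem 4.2, also occurs for explicitly given totally unimodular matrices.

## References

[1] Berger, A., V. Bonifaci, F. Grandoni, G. Schäfer. 2011. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. *Math. Programming* **128** 355–372.

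[2] Bodlaender, H. L. 1996. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* **25** 1305–1317.

[3] Chekuri, C., J. Vondrák, R. Zenklusen. 2011. Multi-budgeted matchings and matroid intersection via dependent rounding. *Proc. 22nd SODA*, 1080–1097.

[4] Correa, J. R., A. Levin. 2009. Monotone covering problems with an additional covering constraint. *Math. Oper. Res.* **34** 238–248.

[5] Demaine, E. D., M. Hajiaghayi, K. Kawarabayashi. 2005. Algorithmic graph minor theory: Decomposition, approximation, and coloring. *Proc. 46th FOCS*, 637–646.

[6] Dilworth, S. J., R. Howard, J. W. Roberts. 1999. On the size of approximately convex sets in normed spaces. arXiv:math/9908086.

[7] Dobzinski, S., J. Vondrák. 2012. From query complexity to computational complexity. *Proc. 44th STOC*, 1107–1116.

[8] Doron-Arad, I., H. Shachnai, G. Shmerler. 2026. Tight approximation results for matroid optimization with a linear constraint. arXiv:2609.28708.

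[9] Frieze, A. M., M. R. B. Clarke. 1984. Approximation algorithms for the $m$-dimensional 0–1 knapsack problem: Worst-case and probabilistic analyses. *Eur. J. Oper. Res.* **15** 100–109.

[10] Grandoni, F., R. Zenklusen. 2010. Optimization with more than one budget. arXiv:1002.2147.

[11] Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

[12] Guruswami, V., M. Sudan. 2000. List decoding algorithms for certain concatenated codes. *Proc. 32nd STOC*, 181–190.

[13] Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69** 217–232.

[14] Hoffman, A. J., A. W. J. Kolen, M. Sakarovitch. 1985. Totally-balanced and greedy matrices. *SIAM J. Algebraic Discrete Methods* **6** 721–730.

[15] Mestre, J. 2007. Lagrangian relaxation and partial cover. arXiv:0712.3936.

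[16] Plotkin, S., D. Shmoys, E. Tardos. 1995. Fast approximation algorithms for fractional packing and covering problems. *Math. Oper. Res.* **20** 257–301.

[17] Ravi, R., M. X. Goemans. 1996. The constrained minimum spanning tree problem. *Proc. 5th SWAT*, LNCS 1097, 66–75.

[18] Schulz, A. S., R. Weismantel. 2002. The complexity of generic primal algorithms for solving general integer programs. *Math. Oper. Res.* **27** 681–692.
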